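\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[How much of a Markov chain survives filtering?]{How much of a Markov chain survives filtering?\\ Sharp thresholds with applications to spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger's filter of depth $k$ replaces a transition matrix $P$ by the entrywise minimum of $P,P^2,\dots,P^k$ and then renormalizes. We ask how much mass has to survive at one depth $m$ in order that some mass survives at every depth, regardless of the number of states. If the mass is measured at every state, the threshold is exactly
$$ z_m=1-(m-1)\,m^{-m/(m-1)}\sim \frac{\log m}{m},\qquad z_2=\frac34,$$
which is the mass retained by the Gaussian kernel on the plane. At the threshold we find the optimal exponential rate in $k$. For $m=2$ the threshold for each finite $k$ is given by Catalan numbers. If the mass is averaged over the states of a reversible chain, the threshold changes to $m^{-3/5+o(1)}$. All thresholds are optimal for Gaussian kernels on point clouds. The pointwise ones also decide whether the filter can produce many clusters from a chain whose nontrivial eigenvalues are all close to $0$.
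\end{abstract}
\maketitle

\section{Introduction}
A spectral method turns a finite set $V\subset\mathbb{R}^d$ into a Markov chain and uses the leading eigenfunctions as coordinates. The usual choice, after scaling the data and forbidding the walk to stand still, is
$$ P(x,y)=\frac{e^{-\|x-y\|^2}}{\sum_{v\neq x}e^{-\|x-v\|^2}}\quad (y\neq x),\qquad P(x,x)=0.$$
We call this a \emph{Gaussian chain}. Steinerberger \cite{St} proposed to trust a transition only to the extent that it can also be made in $2,3,\dots,k$ steps. With rows summing to $1$ and minima taken entrywise, his filtered chain $Q_k$ is
$$ M_k=\min(P,P^2,\dots,P^k),\qquad Z_k(x)=\sum_y M_k(x,y),\qquad Q_k(x,y)=\frac{M_k(x,y)}{Z_k(x)}.$$
He uses $k=2$ and $k=5$ in experiments, and the choice of $k$ is left open.

We study the denominator $Z_k(x)$, the mass that passes the filter. Dividing by it hides how much was thrown away: $Q_k$ is a Markov chain even if it was built from a negligible remnant of $P$. This suggests a question.
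\begin{quote}
\emph{If a chain passes the filter well at one depth, must it pass at all depths?}
\end{quote}
The answer has a sharp transition. If $Z_2\geq 3/4$ everywhere, then $Z_k\geq 2^{1-k}$ for all $k$. If $3/4$ is replaced by any smaller number, then for some fixed $k$ there are Gaussian chains with $Z_k$ arbitrarily small. Their filtered versions can have arbitrarily many almost perfect clusters, although $P$ has none. We locate this transition for every initial depth $m$. We also determine its exponent when only the average of $Z_m$ is known, which is the appropriate hypothesis for data with outliers. Section 3 contains the lower bounds and Section 4 the matching examples.

\section{Self-consistency at different depths}
\subsection{Motivation.} Let $K$ be the simple random walk on a regular tree of very large degree and let $P=(K+K^2)/2$. As the degree tends to infinity, the distance from the starting point is distributed as follows.
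\begin{center}
\begin{tabular}{l c c c c}
distance & 1 & 2 & 3 & $\geq 4$\\
$P$ & 1/2 & 1/2 & 0 & 0\\
$P^2$ & 0 & 1/4 & 1/2 & 1/4\\
$P^3$ & 0 & 0 & 1/8 & 7/8
\end{tabular}
\end{center}
Thus $Z_2\to1/4$ and $Z_3\to0$. A long edge is confirmed by two short ones, but nothing confirms the short ones. The problem is to decide how much mass such a hierarchy can carry.

\subsection{The plane.} For $m\geq2$ put
$$ \theta=\theta_m=m^{-1/(m-1)},\qquad \boxed{\,z_m=\min_{0\leq u\leq1}(1-u+u^m)=1-\theta+\theta^m.\,}$$
Let $p_j$ be the centered Gaussian density on $\mathbb{R}^2$ with covariance $jI$. At each point $p_j$ is unimodal in $j$, so $\min_{j\leq m}p_j=\min(p_1,p_m)$. The set $\{p_m>p_1\}$ is the exterior of a centered disc, and such an exterior with $p_m$-mass $u$ has $p_1$-mass $u^m$. Hence
$$\int_{\mathbb{R}^2}\min(p_1,\dots,p_m)=z_m .$$
We will see that the plane is exactly critical, for every $m$.

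\subsection{The core.} From now on $P$ is any stochastic matrix on a finite set $V$. Inequalities and positive parts are entrywise, and $A(x,S)=\sum_{y\in S}A(x,y)$. If $P$ is reversible, $\mu$ denotes a positive probability vector for which $\mu(x)P(x,y)$ is symmetric. Other matrices are called reversible if they have this symmetry with the same $\mu$. Gaussian chains are reversible.

We say that $N$ is a \emph{$(\kappa,\Lambda)$-core at depth $k$} if
$$ 0\leq N\leq P,\qquad N\one\geq\kappa,\qquad N\leq\Lambda M_k,$$
and $N$ is reversible whenever $P$ is. A core gives $Z_k\geq\kappa/\Lambda$. To construct one, we remove the mass rejected at depth $m$, then the mass that is confirmed only by removed mass, and so on.

\begin{lem}\label{peel}
Let $\emptyset\neq J\subset\{2,\dots,m\}$, $b=\min J-1$ and $\Gamma(X)=|J|^{-1}\sum_{j\in J}X^j$. Define
$$ L=P-M_m,\qquad F_0=0,\qquad F_{s+1}=\min\big(P,\,L+\Gamma(F_s)\big).$$
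Then $F_s$ increases to a limit $F\leq P$, and $N=P-F$ satisfies $N\leq m^qM_{m+qb}$ for all integers $q\geq0$. If $P$ is reversible, so are all these matrices.
\end{lem}
\begin{proof}
The recursion is monotone and preserves reversibility. In the limit $N=(M_m-\Gamma(F))_+$. This gives $N\leq M_m$, the case $q=0$. Since $M_m\leq\Gamma(P)$ and $\Gamma(F)\leq\Gamma(P)$, it also gives
$$ N\leq\Gamma(P)-\Gamma(F)=\frac1{|J|}\sum_{j\in J}\sum_{a=0}^{j-1}F^aNP^{j-1-a}.$$
Suppose that $N\leq cM_k$ with $k\geq m$, and let $k<t\leq k+b$. For $j\in J$ we have $1\leq t-j+1\leq k$, so $N\leq cP^{t-j+1}$ and $F^aNP^{j-1-a}\leq cP^t$. Therefore $N\leq cmP^t$. This proves $N\leq cmM_{k+b}$.
\end{proof}

\section{Thresholds}
\subsection{Earlier results.} The theorem in \cite{St} counts random edges that survive at depth $2$ and does not concern the retained mass. Suppose $Z_2\geq1-\eta$, which says that corresponding rows of $P$ and $P^2$ are within $\eta$ in total variation. The triangle inequality gives $Z_k\geq1-(k-1)\eta$, which is void for $k\geq 1+1/\eta$. For $\eta$ below a small absolute constant there are structure theorems, due to Ben-Or, Coppersmith, Luby \& Rubinfeld \cite{BCLR} for walks on groups and to Kitaev \cite{Ki} in much greater generality. The functional calculus from which \cite{Ki} starts needs $\eta<1/8$. Our hypotheses go up to $\eta=1/4$ and beyond, and they allow $Z_m$ to be small when $m$ is large. The zero--two law \cite{OS} compares consecutive late powers of $P$, whereas we compare $P$ itself with all later powers. We know of no earlier threshold for this problem.

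Several ingredients come from elsewhere. The constant $1/4$ and the Catalan series appear in the work of Carlen, Jauslin, Lieb \& Loss \cite{CJLL} on the inequality $f\geq f\star f$, which Nakamura \& Sawano extended to $m$-fold convolutions (see the account in \cite{De}). Our matrix $F$ plays the role of their $f$. Lemma \ref{peel} is a weighted relative of the repeated deletion of edges lying in few triangles, as in \cite{GRS}. Step 3 in the proof of Theorem \ref{avg} is in the spirit of Sparre Andersen's $n^{-1/2}$ law \cite{SA}. Squaring the inner products of an embedding, as in Theorem \ref{spec}, is a device from the study of threshold rank; see \cite{BRS,BHSV}.

\subsection{All depths.} The first two theorems need neither reversibility nor a vanishing diagonal.

\begin{thm}\label{main}
Let $m\geq2$ and suppose that $Z_m(x)\geq z_m$ for all $x$. Then a single matrix $N$ is a $(1-\theta,\theta^{2-k})$-core at every depth $k\geq2$. In particular
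$$ Z_k\geq(1-\theta)\,\theta^{k-2}.$$
\end{thm}
Proposition \ref{rate} shows that the rate $\theta$ is optimal, and Proposition \ref{below} that $z_m$ is optimal.
\begin{proof}
Apply Lemma \ref{peel} with $J=\{m\}$. We have $L\one\leq\theta-\theta^m$. If $F_s\one\leq\theta$, then $F_{s+1}\one\leq(\theta-\theta^m)+\theta^m=\theta$. Hence $N\one\geq1-\theta$. The least $q\geq0$ with $k\leq m+q(m-1)$ satisfies $q(m-1)\leq k-2$, so $N\leq m^qM_k\leq\theta^{2-k}M_k$.
\end{proof}

\subsection{A given depth.} For $m=2$ we can say exactly how much weight a given depth can delete. Let $C_j=\frac1{j+1}\binom{2j}{j}$ be the Catalan numbers and
$$ s_k(\eta)=\sum_{j=1}^{k-1}C_{j-1}\eta^j=\eta+\eta^2+2\eta^3+5\eta^4+\dots+C_{k-2}\eta^{k-1}.$$

\begin{thm}\label{cat}
If $k\geq2$ and $Z_2\geq1-\eta$ everywhere, then there is a $(1-s_k(\eta),C_{k-1})$-core at depth $k$. In particular, for all $x\in V$ and $S\subset V$,
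$$ P(x,S)\leq s_k(\eta)+C_{k-1}M_k(x,S).$$
\end{thm}
The term $s_k(\eta)$ is optimal whenever it is at most $1$ (Proposition \ref{catex}). The critical loss for depth $k$ is therefore the positive root $\eta_k$ of $s_k(\eta)=1$:
$$\eta_3=\frac{\sqrt5-1}{2},\qquad\eta_4=\frac12,\qquad\eta_5=0.4418\ldots,\qquad \eta_k\searrow\frac14.$$
For the two depths used in \cite{St}, this means that $Z_2\geq0.56$ forces an absolute lower bound on $Z_5$, while $Z_2\geq0.55$ does not.

\begin{proof}
Let $L=P-M_2$, so that $0\leq L\leq P\leq L+P^2$. Put $T_k=\sum_{j=1}^{k-1}C_{j-1}L^j$. We claim that
\begin{equation}\label{eq:cat}
P\leq T_k+C_{k-1}P^k .
\end{equation}
This is trivial for $k=1$. If it holds up to $k$, then
\begin{align*}
P&\leq L+P\cdot P\leq L+\sum_{j=1}^{k-1}C_{j-1}L^jP+C_{k-1}P^{k+1}\\
&\leq L+\sum_{j=1}^{k-1}C_{j-1}L^j\big(T_{k+1-j}+C_{k-j}P^{k+1-j}\big)+C_{k-1}P^{k+1}\leq T_{k+1}+C_kP^{k+1}.
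\end{align*}
The last step uses $L^j\leq P^j$ and the recursion $C_n=\sum_{j=1}^nC_{j-1}C_{n-j}$. Since $T_t$ and $C_{t-1}$ are nondecreasing in $t$, \eqref{eq:cat} shows that $N=(P-T_k)_+$ satisfies $N\leq C_{k-1}P^t$ for every $t\leq k$. Finally, $T_k\one\leq s_k(\eta)$.
\end{proof}

\subsection{On average.} A single outlier can violate the hypothesis of Theorem \ref{main}. For a reversible chain it is natural to use instead the fraction of the total edge weight that is retained,
$$\overline{Z}_k=\sum_x\mu(x)Z_k(x).$$
There is still a threshold, but it has a different order of magnitude.

\begin{thm}\label{avg}
Let $P$ be reversible, $k\geq m\geq2$ and $\varepsilon=m^{-3/5}(\log m)^{1/5}$. Then
$$ \overline Z_k\geq\varepsilon\,\big(\overline Z_m-23\varepsilon\big)\,m^{-3k/m}.$$
\end{thm}
The exponent $3/5$ is optimal (Proposition \ref{avgex}).

\begin{proof}
Let $n=\lfloor m/2\rfloor\geq m/3$ and apply Lemma \ref{peel} with $J=\{n+1,\dots,2n\}$. Taking $q=\lceil(k-m)/n\rceil\leq3k/m$ gives $N\leq m^{3k/m}M_k$. Note that $1/m\leq\varepsilon<1$, and define
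$$ t(x)=\min\{s:F_s\one(x)\geq1-\varepsilon\}\in\{1,2,\dots,\infty\},\qquad V_\infty=\{x:t(x)=\infty\}.$$
On $V_\infty$ we have $N\one\geq\varepsilon$. It therefore suffices to prove that $\overline Z_m\leq\mu(V_\infty)+23\varepsilon$. Let $S_x=\{y:t(y)\geq t(x)\}$. By the symmetry of $\mu(x)M_m(x,y)$,
\begin{equation}\label{eq:sym}
\overline Z_m\leq\mu(V_\infty)+2\sum_{x\notin V_\infty}\mu(x)M_m(x,S_x).
\end{equation}

\textit{Step 1. Reduction to a killed walk.} Fix $x\notin V_\infty$ and put $A=F_{t(x)-1}$. The recursion gives $F_{t(x)}\leq L+\Gamma(A)$, that is,
$$M_m\leq(P-F_{t(x)})+\Gamma(A).$$
Row $x$ of the first term has sum at most $\varepsilon$. The rows of $A$ indexed by $S_x$ have sum at most $1-\varepsilon$, so $\varepsilon\one_{S_x}\leq\one-A\one$. Telescoping gives $\varepsilon\sum_{j\in J}A^j\one_{S_x}\leq A^n\one$. Hence
\begin{equation}\label{eq:kill}
M_m(x,S_x)\leq\varepsilon+\frac{A^n\one(x)}{\varepsilon n}.
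\end{equation}

\textit{Step 2. A surviving walk rarely visits $S_x$.} For a path $X_0,\dots,X_n$ let
$$R=\#\{0\leq i<n:t(X_i)\geq t(X_0)\},$$
and let $r>0$. The number $A^n\one(x)$ is the total $A$-weight of paths from $x$. Since $A\leq P$, the paths with $R\leq r$ contribute at most $h(x):=\mathbb{P}_x(R\leq r)$, where $\mathbb{P}_x$ is the law of the chain $P$. Dividing the rows of $A$ indexed by $S_x$ by $1-\varepsilon$ leaves a substochastic matrix. So the paths with $R>r$ contribute at most $(1-\varepsilon)^r$, and
\begin{equation}\label{eq:surv}
A^n\one(x)\leq h(x)+e^{-\varepsilon r}.
\end{equation}

\textit{Step 3. Few visits are unlikely.} Let $(X_i)_{i\in\mathbb{Z}}$ be the stationary chain. Call an index $i$ \emph{high} if at most $2r$ indices $j$ with $|j-i|<n$ satisfy $t(X_j)\geq t(X_i)$. At most $2r$ of the indices $0,\dots,n-1$ are high, as one sees by looking at a high one with the smallest value of $t$. By stationarity, $0$ is high with probability at most $2r/n$. By reversibility, the past and the future are independent and identically distributed given $X_0$. If both have $R\leq r$, then $0$ is high. Thus
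\begin{equation}\label{eq:high}
\Big(\sum_x\mu(x)h(x)\Big)^2\leq\sum_x\mu(x)h(x)^2\leq\frac{2r}{n}.
\end{equation}

Combine \eqref{eq:sym}--\eqref{eq:high} with $r=(\log m)/\varepsilon$. Since $(\varepsilon m)^{-3/2}\sqrt{\log m}=\varepsilon$ and $\varepsilon m\geq1$,
$$\overline Z_m-\mu(V_\infty)\leq2\varepsilon+\frac{6}{\varepsilon m}\left(\sqrt{\frac{6\log m}{\varepsilon m}}+\frac1m\right)\leq(2+6\sqrt6+6)\,\varepsilon<23\varepsilon.\qedhere$$
\end{proof}

\subsection{Spectral embedding.} Almost perfect clusters of $Q_k$ give eigenvalues close to $1$. In the range of Theorems \ref{main} and \ref{cat}, a fixed proportion of these must be reflected in the spectrum of $P$. We list eigenvalues as $\lambda_1\geq\lambda_2\geq\dots$.

\begin{thm}\label{spec}
Let $P$ be reversible with a $(\kappa,\Lambda)$-core at depth $k$, where $\kappa>0$. For $1\leq i<j\leq|V|$,
$$\max(\lambda_{i+1}(P),0)\geq\kappa-2\Lambda\big(1-\lambda_j(Q_k)\big)-\sqrt{i/j}.$$
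\end{thm}
\begin{proof}
Let $\delta=1-\lambda_j(Q_k)$. The chain $Q_k$ is self-adjoint in $L^2(\mu Z_k)$, and $Z_k\leq1$. So every $f$ in the span of its first $j$ eigenfunctions satisfies
$$\sum_{x,y}\mu(x)M_k(x,y)(f(x)-f(y))^2\leq2\delta\sum_x\mu(x)f(x)^2.$$
Choose an $L^2(\mu)$-orthonormal basis of this span, and let $\Psi_x\in\mathbb{R}^j$ be the vector of its values at $x$. Put
$$G(x,y)=\frac{\langle\Psi_x,\Psi_y\rangle^2}{|\Psi_x||\Psi_y|},$$
with $G(x,y)=0$ if a vector vanishes. This kernel is nonnegative and positive semidefinite. From $\cos^2\alpha\geq2\cos\alpha-1$ we get
$$G(x,y)\geq\tfrac12\big(|\Psi_x|^2+|\Psi_y|^2\big)-|\Psi_x-\Psi_y|^2.$$
Therefore
$$\sum_{x,y}\mu(x)P(x,y)G(x,y)\geq\sum_{x,y}\mu(x)N(x,y)G(x,y)\geq\kappa j-2\Lambda\delta j.$$
Let $\phi_r$ be $L^2(\mu)$-orthonormal eigenfunctions of $P$. The left side equals $\sum_r\lambda_r(P)g_r$, where
$$g_r=\sum_{x,y}\mu(x)\mu(y)\phi_r(x)\phi_r(y)G(x,y)\geq0.$$
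We have $\sum_rg_r=\sum_x\mu(x)|\Psi_x|^2=j$. Bessel's inequality and $G\leq|\langle\Psi_x,\Psi_y\rangle|$ give $\sum_rg_r^2\leq j$. Hence $\sum_r\lambda_r(P)g_r\leq\sqrt{ij}+j\max(\lambda_{i+1}(P),0)$, which proves the claim.
\end{proof}

\section{Examples}
\subsection{Setup.} All examples are Gaussian chains and come from one construction. Let $\Sigma$ be the commutative semigroup with elements
$$K^\ell\ \ (\ell\geq1),\qquad HK^\ell\ \ (\ell\geq0),\qquad U,$$
where $H^2=H$ and $U$ is absorbing. We call $\ell$ the \emph{length} of a step. A \emph{model} is a finitely supported family $(\nu_\sigma)_{\sigma\in\Sigma}$ of symmetric nonnegative $W\times W$ matrices whose sum is stochastic. Except in the last example, $W=1$ and $\nu$ is a probability measure on $\Sigma$. Write
$$\nu^{(j)}_\sigma=\sum_{\sigma_1\cdots\sigma_j=\sigma}\nu_{\sigma_1}\cdots\nu_{\sigma_j},\qquad\nu^{[t]}_\sigma=\min_{1\leq j\leq t}\nu^{(j)}_\sigma.$$

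We realize $\Sigma$ by random walks on $\mathbb{G}=\mathbb{F}_2^D\times\mathbb{F}_2^D$. Given $a_1,\dots,a_{D^2}\in\mathbb{G}$, the walk $K$ adds $a_i$ for a uniformly random $i$. The walk $H$ resamples the second coordinate uniformly, and $U$ resamples both. These matrices are symmetric and obey the relations of $\Sigma$. Below, $o(1)$ refers to $D\to\infty$ with everything else fixed. Matrices are measured by their largest absolute row sum.

\begin{lem}\label{real}
Fix a model $\nu$ and a depth $k$. For suitable $a_i$ there are Gaussian chains $P$ on $\{1,\dots,W\}\times\mathbb{G}$ such that
$$M_t=\sum_\sigma\nu^{[t]}_\sigma\otimes\sigma+o(1)\qquad(1\leq t\leq k).$$
The increment laws of the finitely many $\sigma$ involved are concentrated, up to $o(1)$, on disjoint sets $E_\sigma\subset\mathbb{G}$. The nontrivial eigenvalues of $K$ are $o(1)$, and $\mu$ is uniform up to a factor $1+o(1)$. If $W=1$, then $P$ is translation invariant.
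\end{lem}
\begin{proof}
Let $\ell_0$ bound the lengths occurring in $\nu^{(1)},\dots,\nu^{(k)}$. Choose the $a_i$ independently and uniformly. Except with probability at most $(D^2+1)^{2\ell_0}2^{-D}$, no nonempty family of at most $2\ell_0$ of them has first coordinates summing to $0$. By Hoeffding's inequality, except with probability at most $2\cdot4^De^{-D^{3/2}/2}$, every nontrivial character has mean at most $D^{-1/4}$ in absolute value over the $a_i$. Fix a choice with both properties.

Let $A_\ell$ be the set of sums of $\ell$ of the $a_i$ with distinct indices, where $A_0=\{0\}$. Let $A'_\ell=A_\ell+(\{0\}\times\mathbb{F}_2^D)$. The sets $A'_0,\dots,A'_{\ell_0}$ are disjoint. Put
$$E_{K^\ell}=A_\ell,\qquad E_{HK^\ell}=A'_\ell\setminus A_\ell,\qquad E_U=\mathbb{G}\setminus\bigcup_{\ell\leq\ell_0}A'_\ell.$$
These sets are disjoint and omit $0$, and an increment of $\sigma$ lies in $E_\sigma$ with probability $1-o(1)$.

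The matrix $P_0=\sum_\sigma\nu_\sigma\otimes\sigma$ is symmetric and stochastic, and $P_0^j=\sum_\sigma\nu_\sigma^{(j)}\otimes\sigma$. Restricting each $\sigma$ to $E_\sigma$ costs $o(1)$ and makes the supports disjoint. The minimum can then be taken separately for each $\sigma$. This proves the formula for $P_0$, and hence for any chain within $o(1)$ of $P_0$.

Let $V=\{1,\dots,W\}\times\mathbb{G}$ and $w(x,y)=P_0(x,y)+1/(D|V|)$ for $x\neq y$. For large $c$, the matrix with diagonal entries $c$ and off-diagonal entries $\frac12\log w(x,y)$ is positive definite. It is thus the Gram matrix of distinct points $v_x\in\mathbb{R}^{|V|}$, and
$$e^{-\|v_x-v_y\|^2}=e^{-2c}w(x,y).$$
The diagonal of $P_0$ is $o(1)$, so the rows of $w$ sum to $1+o(1)$. The Gaussian chain of these points is therefore $P_0+o(1)$, and $\mu$ is as claimed.
\end{proof}

The last step realizes any positive symmetric weights. So the protection that \cite{St} expects from the triangle inequality is not available when the dimension is unrestricted.

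\subsection{At the threshold.} We will use that $\min_{j\leq m}ju^{j-1}=\min(1,mu^{m-1})$ for $0\leq u\leq1$, which follows from log-concavity in $j$.

\begin{prop}\label{rate}
For $k\geq m\geq 2$ and $\delta>0$ there is a Gaussian chain with $Z_m\geq z_m$ and
$$Z_k\leq\theta^k+k(1-\theta)\theta^{k-1}+\delta.$$
\end{prop}
\begin{proof}
Take $\nu_H=u$ and $\nu_{HK}=1-u$, with $u$ slightly larger than $\theta$. Then $\nu^{(j)}_H=u^j$ and $\nu^{(j)}_{HK}=ju^{j-1}(1-u)$. Since $mu^{m-1}>1$, we get $Z_m\to u^m+1-u>z_m$. Also $Z_k\leq u^k+ku^{k-1}(1-u)+o(1)$.
\end{proof}

\subsection{The Catalan hierarchy.}
\begin{prop}\label{catex}
Let $k\geq2$, $s_k(\eta)\leq1$ and $\delta>0$. There is a Gaussian chain with $Z_2\geq1-\eta-\delta$ in which every $x$ has a set $S$ with $P(x,S)\geq s_k(\eta)-\delta$ and $M_k(x,S)\leq\delta$.
\end{prop}
\begin{proof}
Take $\nu_{K^\ell}=C_{\ell-1}\eta^\ell$ for $1\leq\ell<k$ and $\nu_U=1-s_k(\eta)$. The Catalan recursion gives $\nu^{(2)}_{K^\ell}=\nu_{K^\ell}$ for $2\leq\ell<k$. Moreover $\nu^{(2)}_U=1-s_k(\eta)^2\geq\nu_U$. Only the mass at $K$ is lost, so $Z_2\to1-\eta$. On the other hand, $k$ steps have length at least $k$, so $\nu^{(k)}_{K^\ell}=0$ for $\ell<k$. Take $S=x+\bigcup_{1\leq\ell<k}E_{K^\ell}$.
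\end{proof}

\subsection{Spurious clusters below the threshold.} Below the pointwise thresholds, both the lower bound on $Z_k$ and the conclusion of Theorem \ref{spec} fail completely.

\begin{prop}\label{below}
Let $m\geq2$ and $z<z_m$. There is a depth $k$ such that for every $\delta>0$ some Gaussian chain has the following properties:
\begin{itemize}
\item $Z_m\geq z$ and $Z_k\leq\delta$ everywhere;
\item all nontrivial eigenvalues of $P$ lie in $[-\delta,\delta]$;
\item $Q_k$ has more than $1/\delta$ eigenvalues above $1-\delta$.
\end{itemize}
For $m=2$ one may take any $k$ with $z<1-\eta_k$.
\end{prop}
\begin{proof}
We first find $k$ and a model $\nu$, supported on $\{K^\ell:\ell<k\}$, with $\sum_\sigma\nu^{[m]}_\sigma>z$. For $m=2$ and $z<1-\eta_k$, use the previous model with $\eta=\eta_k$. In general, take integers $B>2m$ and $I\geq1$, put $k=2B^I$, and let
$$\nu_{K^\ell}=\frac1{IB^i}\qquad\text{for } B^i\leq\ell<2B^i,\quad1\leq i\leq I.$$
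Suppose $B^i+2mB^{i-1}\leq\ell<2B^i$ and $j\leq m$. Counting sequences with one step of scale $i$ and $j-1$ steps of smaller scales gives
$$\nu^{(j)}_{K^\ell}\geq\frac{j}{IB^i}\Big(\frac{i-1}{I}\Big)^{j-1}.$$
Hence
$$\sum_\sigma\nu^{[m]}_\sigma\geq\Big(1-\frac{2m}B\Big)\frac1I\sum_{i=1}^I\min\Big(1,\,m\Big(\frac{i-1}I\Big)^{m-1}\Big).$$
As $B,I\to\infty$, the right side tends to $\int_0^1\min(1,mu^{m-1})\,du=z_m$. Fix $B$ and $I$ for which it exceeds $z$.

Now multiply $\nu$ by $1-\gamma$ and put mass $\gamma$ on $H$. We choose $0<\gamma<\min(\delta,1)$ so small that $\sum_\sigma\nu^{[m]}_\sigma$ still exceeds $z$. The only element of the support that is a product of $k$ elements of the support is $H$, and it arises only as $H^k$. Lemma \ref{real} gives
$$M_k=\gamma^kH+o(1),\qquad Q_k=H+o(1).$$
By translation invariance, the eigenvalues of $P$ and $Q_k$ are averages of characters. The $2^D$ characters that depend only on the first coordinate give eigenvalues $1-o(1)$ of $Q_k$. Every nontrivial character gives an eigenvalue of $P$ of modulus at most $\gamma+o(1)$.
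\end{proof}

\subsection{The exponent $3/5$.} On average, a hierarchy can carry polynomially more than $z_m$. We let the scale of a step depend on a slowly moving position.

\begin{prop}\label{avgex}
For every $m\geq2$ there is a depth $k$ such that for every $\delta>0$ some Gaussian chain has $\overline Z_m\geq m^{-3/5}/2400$ and $Z_k\leq\delta$ everywhere.
\end{prop}
\begin{proof}
Put $W=2\lceil m^{1/5}\rceil$, $\gamma=W^{-3}$, $B=4m$ and $k=2B^W$. The model uses only the elements $K^\ell$. From position $i\in\{1,\dots,W\}$ it acts as follows:
\begin{itemize}
\item it moves to each existing neighbour $i\pm1$ with probability $\gamma$, by a step of length $1$;
\item with probability $\gamma$ it stays at $i$ and makes a \emph{long} step, whose length is a uniform integer in $[B^i,2B^i)$;
\item otherwise it stays at $i$ and makes a step of length $1$.
\end{itemize}
All lengths lie in $[1,k)$, so $\nu^{[k]}=0$ and $Z_k=o(1)$.

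Fix $i$ with $W/2\leq i<W$. Let $Y$ be the transition matrix of the position on $\{1,\dots,i\}$, with the long step at $i$ and the move to $i+1$ forbidden. It is tridiagonal, with off-diagonal entries $\gamma$ and diagonal
$$(1-\gamma,\ 1-2\gamma,\ \dots,\ 1-2\gamma,\ 1-3\gamma).$$
By diagonal dominance it is positive semidefinite. With $\omega=\pi/(2i)$, the vector $\phi(a)=\cos(\omega(a-\frac12))$ is an eigenvector with eigenvalue
$$1-2\gamma(1-\cos\omega)\geq1-\pi^2/W^5.$$
Moreover $\sum_a\phi(a)^2=i/2$ and $\phi(i)=\sin(\omega/2)\geq1/(2i)$. Since $m\leq W^5/32$,
$$Y^j(i,i)\geq\Big(1-\frac{\pi^2}{32}\Big)\frac1{2i^3}\geq\frac\gamma3\qquad(0\leq j\leq m).$$

Let $1\leq j\leq m$. Consider paths of $j$ steps that stay at $i$ for some number $r$ of steps of length $1$, then make a long step, and then return to $i$ by steps allowed in $Y$. Their total probability is
$$\sum_{r=0}^{j-1}(1-3\gamma)^r\gamma\,Y^{j-1-r}(i,i)\geq\frac\gamma9\big(1-(1-3\gamma)^{j-1}\big)+\gamma(1-3\gamma)^{j-1}\geq\frac\gamma9.$$
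The length of the long step at $i$ is uniform and independent of the other steps. The other steps have total length less than $2mB^{i-1}=B^i/2$. Hence
$$\nu^{[m]}_{K^\ell}(i,i)\geq\frac{\gamma}{9B^i}\qquad\text{for }\tfrac32B^i\leq\ell<2B^i.$$
Summing over $\ell$ gives $Z_m\geq\gamma/18-o(1)$ at half of the positions. As $W\leq4m^{1/5}$, we obtain $\overline Z_m\geq m^{-3/5}/2304-o(1)$.
\end{proof}

\subsection{Concluding Remark.} The pointwise thresholds and the exponential rate at $z_m$ are exact. Two lower-order gaps remain: a factor of order $k$ between Theorem \ref{main} and Proposition \ref{rate}, and a factor of order $(\log m)^{1/5}$ between Theorem \ref{avg} and Proposition \ref{avgex}. Our examples also need a large ambient dimension. We do not know how the thresholds change for point clouds in a fixed $\mathbb{R}^d$.

\end{document}
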